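# Nearly Tight Error Bounds for Bandit Mirror Descent over Cressie–Read Balls of Order $0<k\le1$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to powers of $\log T$, the worst-case expected optimization error of the bandit mirror descent method of Namkoong and Duchi after $T$ iterations. We consider the method with its prescribed step sizes, $n$ bounded Lipschitz convex losses, and a Cressie–Read ball of order $0<k\le1$ and radius $\rho/n$, where $\rho\le n\le T$ and $\rho$ exceeds a constant depending on $k$. The advertised rate $\sqrt{\rho/T}$, which was inferred from a pseudo-regret bound, holds down to accuracy $(\rho/n)^{2-k}$ and fails beyond it. As $T$ grows further, the error decays like $T^{-(1-2k)/(4-4k)}$ if $k<1/2$, stays at $(\rho/n)^{3/2}$ if $k=1/2$, climbs back to $\rho/n$ if $1/2<k<1$, and stays at $\rho/n$ for the KL divergence. The lower bounds use deterministic affine losses that depend on the horizon. A one-line change to the loss estimator restores the advertised rate, up to a factor $\log n$ when $\rho$ is close to $n$.

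## 1 Introduction

Distributionally robust optimization attaches a performance certificate to a learned model, and it is natural to ask what the certificate costs. Namkoong and Duchi [10] proposed a method that examines one loss per iteration and appears to need about as many iterations as stochastic gradient descent. In this paper we find the range of accuracies in which that is true, and the rate that takes over outside this range.

The setting is as follows. Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $\ell_1,\dots,\ell_n:\mathcal X\to[0,1]$ be convex and $L$-Lipschitz, with $n\ge2$. For $k\in[0,1]$, let
$$f_k(z)=\frac{z^k-kz+k-1}{k(k-1)},\qquad \mathcal P=\Big\{p\ge0:\ \mathbb 1^\top p=1,\ \sum_{i=1}^n f_k(np_i)\le\rho\Big\},$$
with $f_0$ and $f_1$ defined by continuity. The orders $k=1/2$ and $k=1$ give the Hellinger and KL divergences. The robust objective and the optimization error are
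$$\mathcal R(x)=\sup_{p\in\mathcal P}p^\top\ell(x),\qquad \mathrm{err}(x)=\mathcal R(x)-\inf_{\mathcal X}\mathcal R. \tag{1}$$

The method of [10] plays stochastic mirror descent in $x$ against a bandit algorithm in $p$. Its analysis shows that, for a saddle point $(x^\star,p^\star)$ and a domain of radius $R$, the averaged iterates satisfy
$$\mathbb E\big[p^{\star\top}\ell(\widehat x_T)-\widehat p_T^\top\ell(x^\star)\big]=O\Big(\frac{RL+\sqrt\rho}{\sqrt T}\Big). \tag{2}$$
The paper infers that $O((R^2L^2+\rho)/\epsilon^2)$ iterations give an $\epsilon$-accurate solution. But (2) tests $\widehat x_T$ against the fixed weights $p^\star$, whereas the weights in (1) are chosen after seeing $\widehat x_T$.

This distinction is well known. Roux et al. [13] explain why pseudo-regret does not bound the expected duality gap. What it bounds is the gap of the expected iterates, as in Ito et al. [6]. For the maximum of $n$ risks, Zhang et al. [14] and Carmon and Hausler [1] obtain valid guarantees by changing the estimator, and other algorithms solve (1) by different means [1, 9].

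On the negative side, Dani and Hayes [3] show that an adaptive adversary forces expected regret $\Omega(T^{2/3})$ on Exp3. Lattimore and Szepesvári [8, Exercise 11.6] give a loss sequence on which Exp3 has linear regret with constant probability. We borrow a mechanism from each: noise accumulates on a rarely drawn index, and one unlikely draw can remove an index for good. Those examples, however, choose a new loss vector in every round and have no divergence constraint. In (1) the losses are fixed, and the opponent is gradient descent. We know of no earlier upper or lower bound on the error of the method of [10] for these divergences.

We prove bounds that match. Take $R=L=1$, $k\in(0,1]$ and $C\le\rho\le n\le T$, where $C$ depends only on $k$. With the step sizes of [10], the worst-case value of $\mathbb E[\mathrm{err}(\widehat x_T)]$ is, up to powers of $\log T$,
$$\Psi=\sqrt{\frac\rho T}+\frac\rho n\min\bigg\{1,\ \sqrt{\frac nT}\Big(\frac{\rho T}{n^2}\Big)^{\frac1{4(1-k)}}\bigg\}, \tag{3}$$
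where the minimum is read as $1$ when $k=1$. The two terms cross at $T=\rho(n/\rho)^{4-2k}$, where both equal $(\rho/n)^{2-k}$. After that point $\Psi$ behaves as follows.

| Order | Behavior of $\Psi$ as $T$ grows |
|---|---|
| $0<k<1/2$ | decays like $T^{-(1-2k)/(4-4k)}$ |
| $k=1/2$ | stays of order $(\rho/n)^{3/2}$ |
| $1/2<k<1$ | climbs back to order $\rho/n$ |
| $k=1$ | stays of order $\rho/n$ |

The method is therefore sound at the statistical accuracy $\sqrt{\rho/n}$, but (2) cannot be strengthened to the advertised iteration bound. For $k>1/2$ and $\rho=n$, it can miss accuracy $n^{-1/2}$ with probability $3/4$ even after exponentially many iterations (Corollary 1).

Our lower bounds concern this algorithm with its prescribed step sizes, on instances that depend on $(n,\rho,T)$. They leave the pseudo-regret theorems of [10] intact. They do not apply to its $\chi^2$ variant, which keeps the weights away from zero.

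Section 2 recalls the algorithm and relates its error to the noise in the loss estimates. Section 3 gives the upper and lower bounds, and Section 4 removes the second term of (3). The longer proofs are in the appendices.

## 2 The bandit mirror descent algorithm and its error

Let $\psi_{\mathsf x}$ be $1$-strongly convex with respect to a norm $\|\cdot\|$, and write $B_\psi$ for the Bregman divergence of $\psi$. Assume that $B_{\psi_{\mathsf x}}(x^\star,x_1)\le R^2$ and that the subgradients $g_i(x)\in\partial\ell_i(x)$ have dual norm at most $L$. Put $F(q)=\sum_if_k(q_i)$ and $\psi_{\mathsf p}(p)=n^{-k}F(np)$. Up to affine terms, this is the mirror map of [10], and the following is Algorithm 1′ of that paper.

---
**Algorithm 1** Bandit mirror descent [10]

1. Start from $x_1\in\mathcal X$ and $p_1=\mathbb 1/n$.
2. For $t=1,\dots,T$:
   - Draw $I_t\sim p_t$ and set $\widehat c_{t,i}=\dfrac{1-\ell_i(x_t)}{p_{t,i}}\mathbf 1\{I_t=i\}$.
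   - Set $p_{t+1}=\operatorname{argmin}_{p\in\mathcal P}\{\alpha_{\mathsf p}\widehat c_t^\top p+B_{\psi_{\mathsf p}}(p,p_t)\}$.
   - Set $x_{t+1}=\operatorname{argmin}_{x\in\mathcal X}\{\alpha_{\mathsf x}g_{I_t}(x_t)^\top x+B_{\psi_{\mathsf x}}(x,x_t)\}$.
3. Return $\widehat x_T=\frac1T\sum_{t=1}^Tx_t$.

---

Throughout, we use the prescribed step sizes
$$\alpha_{\mathsf x}=\frac RL\sqrt{\frac2T},\qquad \alpha_{\mathsf p}=n^{-k}\eta,\qquad\text{where }\eta=\sqrt{\frac{2\rho}T}.$$
Write $h=\eta/n$, $q_t=np_t$ and $c_t=\mathbb 1-\ell(x_t)$. Let $\mathbb E_t$ denote expectation given $I_1,\dots,I_{t-1}$, so that $\mathbb E_t\widehat c_t=c_t$.

The dynamics are simplest in dual coordinates. Define
$$\Lambda(z)=\int_1^zw^{-k}\,dw,\qquad \Upsilon=\Lambda^{-1},\qquad u_{t,i}=-f_k'(q_{t,i})=\Lambda(1/q_{t,i}).$$
Thus $1/p_{t,i}=n\Upsilon(u_{t,i})$. For $k=1$ we have $\Upsilon(u)=e^u$. For $k<1$ we have $\Upsilon(u)=(1+u/\beta)^\beta$, where $\beta=1/(1-k)$.

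We begin with the usual mirror descent inequality, keeping the multiplier of the divergence constraint. The proof is in Appendix A.1.

**Lemma 1.** *There are $\lambda_t\ge0$ and $\nu_t\in\mathbb R$ with*
$$(1+\lambda_t)u_{t+1}=u_t+h\widehat c_t+\nu_t\mathbb 1. \tag{4}$$
*For every $p\in\mathcal P$ and $q=np$,*
$$\eta\,\widehat c_t^\top(p_t-p)+\lambda_t(\rho-F(q))\le B_F(q,q_t)-B_F(q,q_{t+1})+e_t, \tag{5}$$
*where $e_t$ does not depend on $p$ and $\mathbb E_te_t\le\eta^2\|c_t\|_\infty^2/2$.*

What (2) omits is the cumulative estimation noise $\xi=\sum_{t\le T}(\widehat c_t-c_t)$. This vector has heavy tails, but only its truncation matters (see Appendix A.2).

**Lemma 2.** *Let $\bar\xi_i=\min\{1,|\xi_i|/T\}$. Then*
$$\mathbb E[\mathrm{err}(\widehat x_T)]\le\frac{\sqrt2(RL+\sqrt\rho)}{\sqrt T}+\frac2n\,\mathbb E\big[2\sqrt\rho\,\|\bar\xi\|_2+\rho\|\bar\xi\|_\infty\big].$$

## 3 Error bounds

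Two parameters organize the results:
$$A=\frac{\sqrt{\rho T}}n,\qquad\text{and, for }k<1,\qquad D=\sqrt{\frac nT}\,A^{\beta/2}.$$
In this notation $hT=\sqrt2A$, and (3) reads $\Psi=\frac\rho n(A^{-1}+\min\{1,D\})$ for $k<1$.

The divergence constraint allows only $O(\rho)$ weights to be small at any one time. This gives the following upper bound, proved in Appendix A.3.

**Theorem 1.** *For all $k\in[0,1]$, $\rho>0$ and $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{err}(\widehat x_T)]\le\frac{\sqrt2RL+10\sqrt\rho}{\sqrt T}+\frac{14\rho}n \tag{6}$$
*and, for a universal constant $C$,*
$$\mathbb E[\mathrm{err}(\widehat x_T)]\le C\bigg(\frac{RL+\sqrt\rho}{\sqrt T}+\frac\rho n\sqrt{\frac{n\Upsilon(3A)\log n}T}\bigg). \tag{7}$$

For the lower bounds we use *standard instances*. These have $\psi_{\mathsf x}=\frac12\|\cdot\|_2^2$, a domain inside the Euclidean unit ball, $x_1=0$ and $R=L=1$.

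One family of affine losses serves for both main lower bounds. Its parameters are a dimension $m$, a scale $b$ and a speed $\sigma\in[1,24]$. On $\mathcal X=[-m^{-1/2},m^{-1/2}]^m$, let $d_i(x)=1-3\sqrt m\,x_i\in[-2,4]$ and
$$\ell_j(x)=1-4b-\frac{\sigma\,\mathbb 1^\top x}{3\sqrt m\,\alpha_{\mathsf x}T}\quad(j>m),\qquad \ell_i(x)=\ell_n(x)-b\,d_i(x)\quad(i\le m). \tag{8}$$
Under Algorithm 1, the margins $d_{t,i}=d_i(x_t)$ start at $1$ and follow
$$d_{t+1,i}=\operatorname{clip}_{[-2,4]}\Big(d_{t,i}-\frac\sigma T+\kappa\mathbf 1\{I_t=i\}\Big),\qquad\kappa=9mb\,\alpha_{\mathsf x}. \tag{9}$$

The common slope is too small to affect the objective much, but it acts as a clock. Each of the first $m$ losses starts below the others and later rises above them, unless the algorithm draws it often enough to push it back.

### 3.1 KL and power divergences with $k>1/2$

When $k>1/2$, a draw at small probability lowers that probability so much that a short run of unlucky draws removes the index for the rest of the horizon. Its loss then rises unobserved.

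**Theorem 2.** *For $k\in(1/2,1]$ there is $C=C(k)$ such that, if $C\le\rho\le n\le T$ and $A(n/T)^{1-k}\ge\log^CT$, then some standard instance of the form (8) satisfies*
$$\mathbb P\Big(\mathrm{err}(\widehat x_T)\ge\frac\rho{n\log^CT}\Big)\ge\min\Big\{\frac34,\ \frac\rho{\log^CT}\Big\}.$$

See Appendix B.3 for the proof. For $\rho=n$ the hypothesis reads $(T/n)^{k-1/2}\ge\log^CT$, which gives the next statement with $\theta=(k-1/2)/C$.

**Corollary 1.** *Let $k\in(1/2,1]$. There is $\theta>0$ such that, for large $n$, $\rho=n$ and every $T\in[n^2,\exp(n^\theta)]$, some standard instance has $\mathrm{err}(\widehat x_T)\ge n^{-1/2}$ with probability at least $3/4$.*

At this accuracy the advertised iteration count is $O(n^2)$.

### 3.2 Power divergences with $k<1$

When $D$ is small, no index is lost. Instead, the estimate of a rarely drawn loss collects noise of relative size $D$, which delays the recovery of its weight. We tune $\sigma$ so that the horizon falls within this delay. Appendix B.4 proves the following.

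**Theorem 3.** *For $k\in(0,1)$ and $a\ge0$ there is $C=C(k,a)$ such that, if $C\le\rho\le n\le T$ and $A^{-1}\log^CT\le D\le\log^aT$, then some standard instance of the form (8) with $m=1$ satisfies*
$$\mathbb P\Big(\mathrm{err}(\widehat x_T)\ge\frac{\rho D}{n\log^CT}\Big)\ge\frac1C.$$

### 3.3 The worst-case error

Let $\mathcal E$ be the supremum of $\mathbb E[\mathrm{err}(\widehat x_T)]$ over standard instances of any dimension. The first term of (3) is necessary because the weights move slowly (see Appendix B.5).

**Lemma 3.** *If $1\le\rho\le n\le T$, then $\mathcal E\ge C^{-1}\sqrt{\rho/T}$ for a universal constant $C$.*

**Theorem 4.** *For $k\in(0,1]$ there is $C=C(k)$ such that, whenever $C\le\rho\le n\le T$,*
$$\frac{\Psi}{\log^CT}\le\mathcal E\le C\,\Psi\sqrt{\log n}.$$

*Proof.* The upper bound follows from (6) and (7), using $\Upsilon(3A)\le C(1+A^\beta)$ when $k<1$.

For the lower bound, Lemma 3 suffices unless the second term of (3) exceeds the first by a large power of $\log T$. Suppose that it does. If $k=1$, then Theorem 2 applies.

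If $k<1$, then $AD$ exceeds that power of $\log T$, and $A(n/T)^{1-k}=D^{2(1-k)}$. For $k\le1/2$ this last quantity is at most $A\sqrt{n/T}\le1$, so Theorem 3 applies with $a=0$. For $k>1/2$, either Theorem 2 applies, or $D\le\log^aT$ for some $a=a(k)$ and Theorem 3 applies. ∎

Some lower limit on $\rho$ is needed. If $\rho<f_k(0)=1/k$, every $q_{t,i}$ is bounded below by a positive constant depending on $k$ and $\rho$. Lemma 2 then gives the rate $O(T^{-1/2})$.

## 4 Removing the extra term

Implicit exploration [7, 12] adds a constant to the denominator of the loss estimate. Doing this for every index creates a bias that grows with $n$. We do it only for the $O(\rho)$ indices of small weight:
$$\widehat c_{t,i}=\frac{(1-\ell_i(x_t))\,\mathbf 1\{I_t=i\}}{p_{t,i}+\delta\,\mathbf 1\{p_{t,i}<1/(4n)\}},\qquad\delta=\frac1{\sqrt{\rho T}}. \tag{10}$$

**Theorem 5.** *Let $k\in[0,1]$ and $0<\rho\le n\le T$. For a universal constant $C$, Algorithm 1 with the estimator (10) satisfies*
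$$\mathbb E[\mathrm{err}(\widehat x_T)]\le C\,\frac{RL+\sqrt\rho\,\big(1+\sqrt{\rho/n}\,\log n\big)}{\sqrt T}.$$

The proof is in Appendix A.4. For $\rho\le n/\log^2n$ this is the advertised rate, and the estimate is still $1$-sparse.

## A Proofs of Upper Bounds

We use the standard mirror descent bound [11]: for fixed $x\in\mathcal X$,
$$\mathbb E\sum_{t=1}^Tp_t^\top(\ell(x_t)-\ell(x))\le\frac{B_{\psi_{\mathsf x}}(x,x_1)}{\alpha_{\mathsf x}}+\frac{\alpha_{\mathsf x}}2\sum_{t=1}^T\mathbb E\|g_{I_t}(x_t)\|_*^2. \tag{11}$$

We also use three inequalities for a martingale $M_t$ that starts at zero, has increments bounded by $U$ in absolute value, and has total conditional variance at most $V^2$.

- *Freedman* [4]: $\mathbb P(\max_t|M_t|>V\sqrt{2z}+Uz)\le2e^{-z}$. Hence the maximum of $n\ge2$ such martingales has $L^2$ norm $O(V\sqrt{\log n}+U\log n)$.
- *Chow* [2]: for positive nondecreasing $a_t$, $\mathbb P(\exists t:|M_t|\ge a_t)\le\sum_t\mathbb E(M_t-M_{t-1})^2/a_t^2$.
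- *Rosenthal* [5, Ch. 2]: $\mathbb EM_t^4=O(V^4+U^4)$.

### A.1 Proof of Lemma 1

The vector $q_{t+1}$ minimizes $h\widehat c_t^\top q+B_F(q,q_t)$ subject to $\mathbb 1^\top q=n$ and $F(q)\le\rho$. It is positive because $f_k'(0+)=-\infty$, and $q=\mathbb 1$ is strictly feasible. The KKT conditions give (4) and $\lambda_t(F(q_{t+1})-\rho)=0$.

Take the inner product of (4) with $q_{t+1}-q$. The three-point identity and convexity of $F$ give
$$h\widehat c_t^\top(q_{t+1}-q)\le B_F(q,q_t)-B_F(q,q_{t+1})-B_F(q_{t+1},q_t)-\lambda_t(\rho-F(q)).$$
Since $\widehat c_t\ge0$ and $f_k''(z)=z^{k-2}$ is decreasing,
$$h\widehat c_t^\top(q_t-q_{t+1})-B_F(q_{t+1},q_t)\le\frac{h^2}2\sum_iq_{t,i}^{2-k}\widehat c_{t,i}^{\,2}=:e_t.$$
Adding these proves (5). Finally, $\mathbb E_te_t\le\frac12h^2n\|c_t\|_\infty^2\sum_iq_{t,i}^{1-k}$, and the last sum is at most $n$ by Jensen's inequality. ∎

### A.2 Proof of Lemma 2

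We have $f_k(z)\ge(\sqrt z-1)^2$. For $k\in\{0,1\}$ this follows from $\log w\le w-1$ with $w=z^{\pm1/2}$. The other cases follow because $f_k(z)=\int_1^z(z-w)w^{k-2}dw$ is monotone in $k$.

Since $|z-1|\le2|\sqrt z-1|+(\sqrt z-1)^2$, every $p\in\mathcal P$ and $w\in\mathbb R^n$ satisfy
$$\sum_i|w_i|\,|p_i-1/n|\le\frac{2\sqrt\rho\,\|w\|_2+\rho\|w\|_\infty}n. \tag{12}$$
Convexity, the inequality $p_t^\top\ell(x^\star)\le\mathcal R(x^\star)$, and (11) give
$$T\,\mathbb E[\mathrm{err}(\widehat x_T)]\le RL\sqrt{2T}+\mathbb E\sup_{p\in\mathcal P}\sum_tc_t^\top(p_t-p). \tag{13}$$

Fix a sample path and $p\in\mathcal P$. Form $p'$ by lowering to $1/n$ every $p_i>1/n$ with $\xi_i>T$. Give the removed mass to coordinates below $1/n$, without raising any above $1/n$. Every coordinate moves toward $1/n$, so $p'\in\mathcal P$. Now
$$\sum_tc_t^\top(p_t-p)=\sum_t\widehat c_t^\top(p_t-p')+\sum_t(c_t-\widehat c_t)^\top\Big(p_t-\frac{\mathbb 1}n\Big)+\xi^\top\Big(p'-\frac{\mathbb 1}n\Big)+\sum_tc_t^\top(p'-p).$$

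By (5), the first term is at most $(\rho+\sum_te_t)/\eta$, which has mean at most $\sqrt{2\rho T}$. The second term does not depend on $p$ and has mean zero.

In the third term, coordinates with $\xi_i>T$ contribute at most zero. The others have $|\xi_i|=T\bar\xi_i$, because $\xi_i\ge-T$. The fourth term is at most $T$ times the mass moved. So each of the last two terms is at most $T\sum_i\bar\xi_i|p_i-1/n|$, and (12) finishes the proof. ∎

### A.3 Proof of Theorem 1

Call index $i$ *light* at time $t$ if $q_{t,i}<1/4$. Since $f_k(z)\ge(\sqrt z-1)^2$, at most $4\rho$ indices are light at any time.

Split $\xi=\xi'+\xi''$, where $\xi''_i$ collects the steps at which $i$ is light. Then $\mathbb E\|\xi'\|_2^2\le4n^2T$ and $\mathbb E\|\xi''\|_1\le8\rho T$. As $\bar\xi_i\le|\xi_i'|/T+\sqrt{|\xi_i''|/T}$, we obtain
$$\mathbb E\|\bar\xi\|_2\le2n/\sqrt T+\sqrt{8\rho}.$$
Together with $\|\bar\xi\|_\infty\le1$ and Lemma 2, this proves (6).

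For (7), let $U=n\Upsilon(3A)/T$. By (6) we may assume $U\log n\le1$. Equation (4) shows that $u_{t,i}-\min_ju_{t,j}$ grows by at most $h\widehat c_{t,i}$ at step $t$. Also $\min_ju_{t,j}\le0$, because some $q_{t,j}\ge1$. Hence $u_{t,i}\le h\sum_{r<t}\widehat c_{r,i}$.

Let $\widetilde\xi_i$ be the sum defining $\xi_i$, stopped when it first exceeds $T$. Then $\bar\xi_i\le|\widetilde\xi_i|/T$. At every step included in the stopped sum, $u_{t,i}\le2hT\le3A$, so $1/p_{t,i}\le UT$. Separating light indices from the others gives
$$\mathbb E\|\widetilde\xi/T\|_2^2\le4n^2/T+4\rho U.$$
Each $\widetilde\xi_i/T$ has increments and total conditional variance at most $U$. Freedman's inequality therefore gives $\mathbb E\|\bar\xi\|_\infty=O(\sqrt{U\log n})$, and Lemma 2 yields (7). ∎

### A.4 Proof of Theorem 5

Lemma 1 and (13) remain valid, because (10) is nonnegative and no larger than the unbiased estimate. With $\xi=\xi'+\xi''$ as above,
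$$\sum_tc_t^\top(p_t-p)=\sum_t\widehat c_t^\top(p_t-p)+\sum_t(c_t-\widehat c_t)^\top p_t+\xi'^\top p+\xi''^\top p.$$
The first term has expected supremum at most $\sqrt{2\rho T}$. Each light index adds at most $\delta$ per step to the mean of the second, for a total of at most $4\sqrt{\rho T}$.

The vector $\xi'$ has mean zero. By (12) and Freedman's inequality,
$$\mathbb E\sup_p\xi'^\top p=O\Big(\sqrt{\rho T}+\frac\rho n\sqrt{nT\log n}+\rho\log n\Big).$$

For $\xi''$ we follow Neu [12]. At a light step, the inequality $z/(1+z)\le\log(1+z)$ gives $e^{\delta\widehat c_{t,i}}\le1+\delta c_{t,i}\mathbf 1\{I_t=i\}/p_{t,i}$. Hence $\mathbb Ee^{\delta\xi_i''}\le1$, which implies $\mathbb E(\xi_i'')_+\le1/\delta$ and $\mathbb E\max_i(\xi_i'')_+\le\log(n+1)/\delta$. Since $z\le2+2f_k(z)$,
$$\mathbb E\sup_p\xi''^\top p\le\frac2\delta\Big(1+\frac\rho n\log(n+1)\Big).$$
Summing these bounds and using $\rho\le n\le T$ proves the theorem. ∎

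## B Proofs of Lower Bounds

In B.1, B.3 and B.4, we assume $\rho\le n\le T$ with $\rho$ larger than a suitable constant. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $k$. Put
$$\epsilon_0=k/50,\qquad\epsilon_1=\epsilon_0\sqrt{\rho/n},\qquad\gamma=hb.$$
We use that $f_k\le1/k$ on $[0,2]$ and $f_k''\le4$ on $[1/2,2]$.

### B.1 Properties of the hard instance

Our parameters will satisfy
$$1\le m\le\epsilon_0\rho,\qquad6/\sqrt T\le b\le m^{-1/2}(\log T)^{-2}. \tag{14}$$
The linear term of $\ell_n$ is at most $6/\sqrt T$ in absolute value. Thus $c_{t,j}\in[3b,5b]$ for $j>m$ and $c_{t,i}\in[b,9b]$ for $i\le m$. The losses are $1$-Lipschitz, so (8) is a standard instance. Note also that $n\gamma=\eta b\le1$.

Let $\mu=\epsilon_0\rho/(n\log n)$. Consider a distribution $p$ with mass at most $\mu$ on one index $i\le m$, no mass on the other indices up to $m$, and equal mass on the rest. Using $f_k(z)\le z\log z$ for $z\ge1$, we get
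$$F(np)\le m/k+\epsilon_0\rho+8\epsilon_0^2\rho\le\rho/2. \tag{15}$$
Hence $p\in\mathcal P$. Taking mass exactly $\mu$ and using $\mathcal R(0)\le\ell_n(0)$ gives, for each $i\le m$,
$$\mathrm{err}(\widehat x_T)\ge-\frac{\mu b}T\sum_{t=1}^Td_{t,i}-\frac6{\sqrt T}. \tag{16}$$

For $v\in\mathbb R^n$, let $Q_i(v)=1/\Upsilon(v_i+\nu)$, where $\nu$ is the unique scalar that makes $\sum_iQ_i(v)=n$. Define
$$v_{t,i}=h\sum_{r<t}(\widehat c_{r,i}-c_{r,n}).$$
Mirror descent on the whole simplex would have weights $Q(v_t)/n$. Therefore $q_t=Q(v_t)$ as long as $F(Q(v_r))\le\rho$ for all $r\le t$.

Call $v$ *regular* if $v_i\ge-\epsilon_0$ for $i\le m$ and $|v_j|\le\epsilon_1$ for $j>m$.

**Lemma 4.** *If $v$ is regular and $q=Q(v)$, then $|\nu|\le5\epsilon_1$ and $F(q)\le\rho$. Moreover, $q_i\le2$ for $i\le m$ and $|q_j-1|\le12\epsilon_1$ for $j>m$.*

*Proof.* The function $1/\Upsilon$ is decreasing, equals $1$ at $0$, and has slope in $[-2,-1/2]$ on $[-1/4,1/4]$. Let $\nu_0=\epsilon_1+4m/n\le5\epsilon_1$. Then
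$$\sum_i\frac1{\Upsilon(v_i+\nu_0)}\le(n-m)\Big(1-\frac{2m}n\Big)+2m\le n\le(n-m)\Big(1+\frac{2m}n\Big)\le\sum_i\frac1{\Upsilon(v_i-\nu_0)}.$$
So $|\nu|\le\nu_0$, and the bounds on the coordinates follow. They give $F(q)\le m/k+288n\epsilon_1^2\le\rho$. ∎

### B.2 A lemma on large jumps

The next lemma describes a rescaled dual coordinate. If the process runs for time of order $yM$, it has an inverse polylogarithmic chance of reaching level $M$.

**Lemma 5.** *For $k\in[1/2,1]$ and $K\ge2$ there is $C=C(k,K)$ with the following property. Let $y,M\ge C$. Let $\zeta_t$ be adapted to a filtration $\mathcal F_t$, with deterministic $\zeta_1\le0$ and increments $\Delta_t=\zeta_{t+1}-\zeta_t$. Let $\tau$ be a bounded random time with $\{t\le\tau\}\in\mathcal F_t$. Suppose that for $t\le\tau$ we have $\zeta_t<M$ and, conditionally on $\mathcal F_t$:*

1. *If $\zeta_t\le0$, then $\Delta_t\le K$, $\mathbb E\Delta_t\ge1/(Ky)$ and $\mathbb E(\Delta_t)_+\le K/y$.*
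2. *If $\zeta_t>0$, a jump occurs with probability between $1/(Ky\Upsilon(\zeta_t))$ and $K/(y\Upsilon(\zeta_t))$. On a jump, $\Upsilon(\zeta_t)/K\le\Delta_t\le K\Upsilon(\zeta_t)$. Otherwise $1/(Ky)\le-\Delta_t\le K/y$.*

*Then, with $P=\mathbb P(\zeta_{\tau+1}\ge M)$,*
$$\mathbb E\tau\le y\,(\log M)^C\big(MP+\sqrt M+|\zeta_1|\big).$$

*Proof.* In this proof, hidden constants depend on $k$ and $K$. For an interval $J$, let $H(J)=y^{-1}\mathbb E\,\#\{t\le\tau:\zeta_t\in J\}$. Put $G(a)=H((-\infty,a])$, so that $\mathbb E\tau=yG(M)$.

Define levels $a_0=M$ and $a_{j+1}=\Lambda(4K^2a_j)$. Since $k\ge1/2$, we have $a_{j+1}\le4K\sqrt{a_j}$. Fix a constant $a_*\ge64K^2$ with $\Lambda(a_*)\ge K+1$, and let $N\ge1$ be the first index with $a_N\le a_*$. Then $N\lesssim\log\log M$, $a_N\ge K+1$, and $a_{j+1}\le a_j/2$ for $j<N$.

*Step 1: much of the time is spent at low levels.* Fix $j<N$ and let $\varphi(\zeta)=\min\{\zeta_+,a_j\}$. The conditional drift of $y\varphi(\zeta_t)$ is at most $K^2$ when $\zeta_t\le a_{j+1}$, and at most $0$ when $\zeta_t>a_j$. In between it is at most
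$$\frac{Ka_j}{\Upsilon(a_{j+1})}-\frac1{2K}=-\frac1{4K}.$$
The total expected drift is nonnegative, so $G(a_j)\le5K^3G(a_{j+1})$.

The same argument with $\varphi(\zeta)=\min\{\zeta,K\}$ gives $G(0)/K-KH((0,K+1])\le K+|\zeta_1|$. Combining these bounds,
$$G(M)\lesssim(5K^3)^N\big(1+|\zeta_1|+H((0,a_N])\big). \tag{17}$$

*Step 2: a crossing inequality.* Let $J=(a,a']$ and $J'=(z,z']$ satisfy
$$0\le a<a'\le z<z'\le a+\Upsilon(a)/K,\qquad|J'|\ge2K/y.$$
Every jump from $J$ lands above $J'$. Between two jumps from $J$, the process must therefore spend at least $y|J'|/(2K)$ steps in $J'$. The expected number of jumps from $J$ is at least $H(J)/(K\Upsilon(a'))$. Hence
$$H(J)\le K\Upsilon(a')\big(1+2KH(J')/|J'|\big). \tag{18}$$

*Step 3: climbing back up.* For $1\le j\le N$, let $J_j=(a_j,a_j+w_j]$, where $w_j=a_j$ if $k<1$ and $w_j=1$ if $k=1$. In both cases $\Upsilon(a_j+w_j)\lesssim\Upsilon(a_j)\lesssim a_{j-1}$.

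A jump from $J_1$ lands above $M$, so it can occur only at step $\tau$. Thus $H(J_1)\lesssim MP$. Applying (18) to $J_{j+1}$ and $J_j$ gives
$$w_{j+1}+H(J_{j+1})\lesssim\frac{a_j}{w_j}\big(w_j+H(J_j)\big).$$
The product of the ratios $a_j/w_j$ is $1$ if $k<1$. If $k=1$, it is at most $(16K^2)^Na_1^2$, and $a_1\lesssim\log M$. Since $w_1\lesssim\sqrt M$,
$$1+H(J_N)\le(\log M)^{O(1)}(\sqrt M+MP).$$

Finally, divide $(0,a_N]$ into $O(1)$ intervals of equal length between $1/(4K)$ and $1/(2K)$. The next interval of that length lies in $J_N$. Applying (18) to each consecutive pair gives $H((0,a_N])\lesssim1+H(J_N)$. Substituting into (17) proves the lemma. ∎

### B.3 Proof of Theorem 2

Take $\sigma=24$, $T_1=\lfloor T/48\rfloor$ and
$$m=\min\{\lfloor\epsilon_0\rho\rfloor,\lceil1200\,\Gamma\rceil\},\qquad b=m^{-1/2}(\log T)^{-2}.$$
Here $\Gamma$ is a power of $\log T$, fixed in Step 2, whose exponent depends only on $k$. Put
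$$\omega=(n\gamma)^{-1/k}\ge1,\qquad y=n\omega,\qquad S=T/y.$$
Then $\gamma T=\omega^{1-k}S$ and $S^k=\sqrt2\,bA(n/T)^{1-k}$. By taking $C$ large, we may assume that $S$, $A$ and $\sqrt T$ exceed any fixed power of $\log T$. In particular, (14) holds. By (9), $d_{t,i}\ge1/2$ for $t\le T_1$.

*Step 1: with probability at least $1-1/T$, $v_t$ is regular for all $t\le T_1+1$.* Consider the martingales
$$M_{t,i}=h\sum_{r<t}(\widehat c_{r,i}-c_{r,i})\mathbf 1\{q_{r,i}\ge1/2\}.$$
Their increments are $O(b\sqrt{\rho/n})$ and their total conditional variances are $O(b^2\rho/n)$. By Freedman's inequality, with probability at least $1-1/T$ they all stay within $\epsilon_1/4$ of zero.

On this event, suppose that $v_r$ is regular for all $r<t$. Lemma 4 gives $v_{t,j}=M_{t,j}$ for $j>m$. For $i\le m$, a single step lowers $v_{r,i}$ by at most $5\gamma$. While $v_{r,i}<0$ we have $q_{r,i}\ge1/2$ and $c_{r,i}\ge c_{r,n}$, so the increment of $v_{r,i}$ is at least that of $M_{r,i}$. Hence $v_{t,i}\ge-5\gamma-\epsilon_1/2\ge-\epsilon_0$, and $v_t$ is regular.

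*Step 2: some dual coordinate becomes large.* For $i\le m$, let $\zeta_{t,i}=\omega^{k-1}(v_{t,i}-\Lambda(\omega))$. Its increments are $(\widehat c_{t,i}-c_{t,n})/(by)$. Since $\Lambda(\omega)\le\omega^{1-k}\log\omega$, it starts in $[-\log T,0]$.

The identity $\Lambda(\omega z)=\Lambda(\omega)+\omega^{1-k}\Lambda(z)$ gives
$$\Upsilon(\Lambda(\omega)+\omega^{1-k}\zeta)=\omega\Upsilon(\zeta)\qquad(\zeta\ge0). \tag{19}$$
As long as all $v_t$ have been regular, $|\nu|\le1/10$ by Lemma 4. So $1/p_{t,i}$ is within a factor $2$ of $y\Upsilon(\zeta_{t,i})$ when $\zeta_{t,i}>0$, and is at most $2y$ otherwise. Conditions 1 and 2 of Lemma 5 then hold for $t\le T_1$, with $K=18$ and with a jump meaning $I_t=i$.

Let $M=C_2S$, where $C_2=C_2(k)$ is fixed in Step 3. Let $\tau$ be the first $t\le T_1$ such that $v_{t+1}$ is irregular or $\max_{i\le m}\zeta_{t+1,i}\ge M$. Set $\tau=T_1$ if there is no such $t$.

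The events $\mathcal B_i=\{\zeta_{\tau+1,i}\ge M\}$ are disjoint, because only the drawn coordinate can increase. Lemma 5 supplies $\Gamma$ such that
$$\mathbb E\tau\le\Gamma T\big(\mathbb P(\mathcal B_i)+S^{-1/2}\big)\qquad(i\le m).$$
If $\mathbb P(\bigcup_i\mathcal B_i)\le0.9$, Step 1 gives $\mathbb E\tau\ge T/600$. For large $S$ this forces $\mathbb P(\mathcal B_i)\ge1/(1200\Gamma)$ for every $i$. Therefore
$$\mathbb P\Big(\bigcup_i\mathcal B_i\text{ occurs and }v_{\tau+1}\text{ is regular}\Big)\ge\min\Big\{0.9,\frac m{1200\Gamma}\Big\}-\frac1T. \tag{20}$$

*Step 3: the index is not drawn again.* Condition on a history through step $\tau$ in which $\mathcal B_i$ occurs and $v_{\tau+1}$ is regular. All sums in this step run over $\tau<t\le T$. The divergence constraint may now become active and shrink the dual coordinates, so we first bound its multipliers.

Let $p^\circ$ be uniform on $\{m+1,\dots,n\}$ and let $q^\circ=np^\circ$. By (15), $F(q^\circ)\le\rho/2$. Lemma 4 and the identity $B_{f_k}(0,z)=z^k/k$ give $B_F(q^\circ,q_{\tau+1})\lesssim\rho$. Moreover,
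$$c_t^\top(p^\circ-p_t)=p_t^\top\ell(x_t)-\ell_n(x_t)\le p_t^\top(\ell(x_t)-\ell(0))+6/\sqrt T.$$
By (11), started at time $\tau+1$, the sum of these terms has mean at most $8\sqrt T$. Summing (5) with $q=q^\circ$ now gives
$$\frac\rho2\,\mathbb E\sum_t\lambda_t\le B_F(q^\circ,q_{\tau+1})+\rho+8\sqrt{2\rho}.$$
Thus $\mathbb E\sum_t\lambda_t\le C_1$, where $C_1$ depends only on $k$. Set $C_2=503e^{100C_1}$.

By Markov's inequality, with conditional probability at least $0.98$ we have both $\sum_t\lambda_t\le100C_1$ and $h\sum_t\widehat c_{t,n}\le500\gamma T$. Initially $u_{\tau+1,i}-u_{\tau+1,n}\ge C_2\gamma T-1$. On this event, (4) gives for all $\tau<t\le T$
$$u_{t,i}-u_{t,n}\ge(C_2\gamma T-1)e^{-100C_1}-500\gamma T\ge2\omega^{1-k}S.$$
Also $u_{t,n}\ge\Lambda(1/n)\ge-\log n$, and $\Lambda(\omega)+\log n\le\omega^{1-k}\log T\le\omega^{1-k}S$. Hence $u_{t,i}\ge\Lambda(\omega)+\omega^{1-k}S$, and (19) gives $p_{t,i}\le1/(y\Upsilon(S))$.

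The probability that $i$ is ever drawn at a step with so small a weight is at most $S/\Upsilon(S)\le4/S$. So with conditional probability at least $0.97$, index $i$ is never drawn again.

In that case (9) gives $d_{t,i}=-2$ for $t\ge T_1+1+T/4$, and therefore $\frac1T\sum_{t=1}^Td_{t,i}\le-1/4$. By (16), the error is at least $\mu b/4-6/\sqrt T$. This is at least $\mu b/8$, because $1/\sqrt T\le\rho/(nA)$ and $A$ is large. Together with (20), this proves the theorem. ∎

### B.4 Proof of Theorem 3

Take $m=1$ and $b=(\log T)^{-2a-2}$, with $\sigma\in[1.95,2.05]$ to be chosen. The hypotheses give $\sqrt T\ge A\ge(\log T)^{C-a}$, so (14) holds for large $C$. Define
$$V=\sqrt{nT(\gamma T)^\beta},\qquad\chi=\frac\kappa{n\gamma}=\frac9{\sqrt\rho},\qquad\phi_t=\Big(t+\frac1\gamma\Big)\frac VT,\qquad\delta_t=\min\{t,T+1-t\}.$$
Since $\gamma T=\sqrt2\,bA$, for large $C$ we have
$$\frac VT=(\sqrt2\,b)^{\beta/2}D\le\frac2{\log T},\qquad\frac VT=\sqrt{n\gamma}\,(\gamma T)^{(\beta-1)/2}\ge\sqrt{n\gamma}\,\log^2T. \tag{21}$$
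It follows that $\max\{\sqrt{nt},n\}\log^2T\le\phi_t\le3V$ for $t\le T+1$.

*Step 1: reduction to one coordinate.* Let $\pi(v)=Q_1(v,0,\dots,0)/n$, a decreasing function. Differentiating its inverse gives $|\pi'|\le(n\pi)^{2-k}/n$. By Lemma 4, for $v\ge-\epsilon_0$,
$$\pi(v)\asymp n^{-1}(1+v)^{-\beta},\qquad|\pi'(v)|\lesssim n^{-1}(1+v)^{-\beta-1}. \tag{22}$$

Write $d_t=d_{t,1}$ and define
$$Y_t=\sum_{r<t}d_r,\qquad N_{t,i}=\frac1b\sum_{r<t}(\widehat c_{r,i}-c_{r,i}),\qquad N_t=N_{t,1},\qquad W_t=\max_{j\ge2}|N_{t,j}|.$$
Then
$$v_t=\gamma\,(Y_t+N_t,\ N_{t,2},\dots,N_{t,n}). \tag{23}$$
The function $Q_1$ is increasing in each of the other coordinates and is invariant under common shifts. Hence $Q_1(v_t)/n=\pi(\gamma Z_t)$ for some $Z_t$ with $|Z_t-Y_t-N_t|\le W_t$.

*Step 2: an auxiliary process.* Let
$$\mathcal K_t=\Big[\frac{\delta_t}8-\frac{\epsilon_0}{2\gamma},\ 2t+\frac1\gamma\Big],\qquad\pi_t(z)=\pi\big(\gamma\operatorname{clip}_{\mathcal K_t}(z)\big).$$
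Define a deterministic path by $z_1=0$ and
$$z_{t+1}=z_t+1-\frac{\sigma(t-1)}T+\kappa\sum_{r<t}\pi_r(z_r).$$

Call step $t$ *good* if $\gamma W_t\le\epsilon_1/2$ and $Z_t\in\mathcal K_t$. At a good step $v_t$ is regular. The auxiliary process is defined as follows.

- The margin $d_t$ follows (9) without clipping. The costs $c_t$ are evaluated at the clipped margin, and $v_t$ is defined by (23).
- At a good step, $p_t=Q(v_t)/n$.
- At any other step, $p_t$ puts mass $\pi_t(z_t)$ on index $1$ and equal mass on the rest.

The estimates $\widehat c_t$ use this $p_t$. While all steps are good and $d_t\in[-2,4]$, the process has the same transitions as Algorithm 1. We analyze the auxiliary process from now on.

By Lemma 4 and (22), at every step $p_{t,j}\ge1/(2n)$ for $j\ge2$, and
$$\frac1{n(1+\gamma t)^\beta}\lesssim p_{t,1}\lesssim\frac1{n(1+\gamma\delta_t)^\beta},\qquad|p_{t,1}-\pi_t(z_t)|\lesssim\frac{\gamma\,(|Y_t-z_t|+|N_t|+W_t)}{n(1+\gamma\delta_t)^{\beta+1}}. \tag{24}$$
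Since $\beta>1$, we have $\gamma\sum_t(1+\gamma\delta_t)^{-\beta}\lesssim1$. Therefore $\kappa\sum_tp_{t,1}\lesssim\chi$, and likewise $\kappa\sum_t\pi_t(z_t)\lesssim\chi$.

*Step 3: the noise.* By Freedman's inequality, $W_t\lesssim\max\{\sqrt{nt},n\}\log T$. This holds in $L^2$, and also for all $t$ at once with probability at least $1-1/T$. On that event
$$W_t\lesssim\phi_t/\log T,\qquad\gamma W_t\le\epsilon_1/2. \tag{25}$$

The increments of $N_t$ have conditional variance of order $1/p_{t,1}$. By (24),
$$\|N_t\|_{L^2}\lesssim\sqrt{nt(1+\gamma t)^\beta}\lesssim\phi_t.$$
The total conditional variance is of order $V^2$ on every path, with the lower bound coming from $t\in[T/3,2T/3]$. The increments and their conditional variances are $O(V^2/T)$. Rosenthal's inequality gives $\mathbb EN_{T+1}^4\lesssim V^4$.

Since $N_{T+1}$ has mean zero, Hölder's inequality gives $\mathbb E(N_{T+1})_+=\frac12\mathbb E|N_{T+1}|\gtrsim V$. By the Paley–Zygmund inequality, there is $\theta=\theta(k)>0$ such that, for every $\sigma$,
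$$\mathbb P(N_{T+1}\ge\theta V)\ge2\theta. \tag{26}$$

The endpoint $z_{T+1}=T-\sigma(T-1)/2+O(\chi T)$ is continuous in $\sigma$. As $\chi$ and $V/T$ are small, we can choose $\sigma\in[1.95,2.05]$ with $z_{T+1}=-\theta V/2$.

*Step 4: $Y_t$ follows the deterministic path.* We have
$$Y_t-z_t=\kappa\sum_{r<t}(t-1-r)\Big[(\mathbf 1\{I_r=1\}-p_{r,1})+(p_{r,1}-\pi_r(z_r))\Big].$$
Let $H=\max_{t\le T+1}\|Y_t-z_t\|_{L^2}/\phi_t$, which is finite. Orthogonality of martingale increments and (24) give
$$\|Y_t-z_t\|_{L^2}\lesssim\chi t\sqrt{n\gamma}+\chi\gamma^2(H+1)\sum_{r<t}\frac{(t-r)\phi_r}{(1+\gamma\delta_r)^{\beta+1}}.$$
For $r<t\le T+1$, checking the two possible values of $\delta_r$ shows that $(t-r)(r+1/\gamma)\le t(\delta_r+1/\gamma)$. With (21), the right side is therefore $O(\chi(H+1)\phi_t)$. For large $\rho$ this implies $H\lesssim\chi$, and so
$$\|Y_{T+1}+\theta V/2\|_{L^2}\lesssim\chi V. \tag{27}$$

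*Step 5: conclusion.* Consider the following events.

- (a) $N_{T+1}\ge\theta V$.
- (b) $|Y_{T+1}+\theta V/2|\le\theta V/4$.
- (c) $\kappa\,\#\{t:I_t=1\}\le0.05$.
- (d) For all $t\le T$, $\gamma W_t\le\epsilon_1/2$ and $|N_t|+W_t\le\frac{\epsilon_0}4(t+1/\gamma)$.
- (e) For all $t\le T$, $|N_{T+1}-N_t|+W_t\le\theta V/4+(T+1-t)/8$.

Event (b) fails with probability $O(\chi^2)$ by (27), and (c) fails with probability $O(\chi)$ by Markov's inequality. By (25) and Chow's inequality, (d) fails with probability at most
$$\frac1T+O\Big(n\gamma^2\sum_t(1+\gamma t)^{\beta-2}\Big)=\frac1T+O(V^2/T^2).$$

For (e), Doob's inequality bounds the $L^2$ norm of $\max_t|N_{T+1}-N_t|$ by $O(V)$. This handles the times with $T+1-t\ge\sqrt{VT}$. Over the remaining times the maximum has $L^2$ norm $O(V(V/T)^{1/4})$. With (25), event (e) fails with probability at most $1/T+O(\sqrt{V/T})$. By (21) and (26), for large $\rho$ all five events hold with probability at least $\theta$.

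On their intersection, $|d_t-1+2(t-1)/T|\le0.1$, so $d_t$ stays in $[-2,4]$. By (d), $Z_t\le2t+1/\gamma$. It remains to check the lower end of $\mathcal K_t$.

For $t\le(T+1)/2$ we have $Y_t\ge0.4(t-1)$, so (d) gives $Z_t\ge t/8-\epsilon_0/(2\gamma)$. For larger $t$ we have $Y_t\ge Y_{T+1}+\delta_t/4$, so (a), (b) and (e) give
$$Z_t\ge-\tfrac34\theta V+\tfrac14\delta_t+\theta V-\tfrac14\theta V-\tfrac18\delta_t=\tfrac18\delta_t.$$

Every step is therefore good, and these paths have the same probability under Algorithm 1. By (b) and (16), with probability at least $\theta$,
$$\mathrm{err}(\widehat x_T)\ge\frac{\theta\mu bV}{4T}-\frac6{\sqrt T}.$$
By (21), the first term is at least $\frac\rho nD(\log T)^{-C'}$ for some $C'=C'(k,a)$. The second term satisfies $6/\sqrt T\le\rho/(nA)\le\frac\rho nD(\log T)^{-C}$. Taking $C\ge C'+1$ completes the proof. ∎

### B.5 Proof of Lemma 3

Choose $s\in\{-1,0,1\}^n$ with sum zero and at most one zero entry. Let $w=\sup_{p\in\mathcal P}p^\top s$. The feasible choice $np=\mathbb 1+\frac12\sqrt{\rho/n}\,s$ shows that $w\ge\frac14\sqrt{\rho/n}$.

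For a small universal constant $\theta$, put $b=\theta\sqrt{n/T}$. On $\mathcal X=[0,1]$, take
$$\ell_i(x)=1-2b+bs_i(1-x)+bwx/2.$$
Then $\mathrm{err}(x)=bw(1-x)/2$ and $\|c_t\|_\infty\le3b$.

By (12), $\|p_t-\mathbb 1/n\|_1\le3\sqrt{\rho/n}$. Summing (5) with $q=\mathbb 1$ gives
$$\mathbb EB_F(\mathbb 1,q_t)\le9b\eta T\sqrt{\rho/n}+9b^2\rho=O(\theta\rho).$$
Since $f_k''\ge1$ on $(0,1]$, we have $B_F(\mathbb 1,q)\ge\frac12\sum_i(1-q_i)_+^2$. Hence
$$\mathbb E|p_t^\top s|\le\frac2n\,\mathbb E\sum_i(1-q_{t,i})_+=O\big(\sqrt{\theta\rho/n}\big),$$
which is at most $w/8$ for small $\theta$.

Applying (11) with $x=x_1=0$ gives
$$b\,\mathbb E\sum_tx_t\big(w/2-p_t^\top s\big)\le2\alpha_{\mathsf x}Tb^2.$$
Thus $\mathbb E\widehat x_T\le1/4+4\alpha_{\mathsf x}b/w\le1/2$ for small $\theta$. It follows that $\mathbb E[\mathrm{err}(\widehat x_T)]\ge bw/4\ge\frac\theta{16}\sqrt{\rho/T}$. ∎
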